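\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\Xo}{\mathring{X}}

\title{Vertical noise and the mean curvature control system on Wasserstein space in dimension three and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
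\maketitle

\begin{abstract}
It\^o noise tangent to the fibres of $G\mapsto GG^*$ moves a covariance matrix deterministically, by a mean curvature drift. Huang observed that the resulting control system cannot follow every increasing path. We study the same mechanism for Otto's submersion from diffeomorphisms to densities, where vertical means divergence-free.

On any manifold of dimension $n\ge3$, compact or not, we prove that $N\ge4$ smooth time-dependent vector fields spanning the tangent bundle can be made vertical, along any smooth path of positive densities, by a smooth pointwise rotation in $SO(N)$. For $n\ge3$ this covers every case in which the equations are underdetermined. Hence every such diffusion that is conservative and has smooth positive laws is generated, with no additional Brownian motions, by a flow that transports its law deterministically.

For $n\ge3$ the mean curvature drift can therefore follow every smooth path of positive probability densities on a closed connected manifold, and every smooth path of centred Gaussians on $\R^n$ with $\dot P>0$. On $\R^n$ the closure of its reachable set is given exactly by the convex order.
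\end{abstract}

\tableofcontents

\section{Motivation and overview}

Notation is collected in Section \ref{notations}.

Which evolutions of a probability distribution can be produced by pure noise, in such a way that every realisation of the noise gives the same evolution? Huang \cite{H} studied this for centred Gaussians, through the Bures--Wasserstein submersion
\begin{equation}\label{BW}
GL(n)\to GL(n)/O(n),\qquad G\mapsto P=GG^*.
\end{equation}
The vertical It\^o part of a Brownian motion has a deterministic image, moved by the mean curvature of the fibres. Changing the metric on $GL(n)$ gives a control system. Its velocities have the form $\dot P=GCG^*$, with the spectrum of $C$ in the cone spanned by the vectors $e_i+e_j$, $i\neq j$. So $P$ increases, but it cannot follow $\dot P=P_\infty-P$ towards an arbitrary $P_\infty>P$ \cite[\S4.3]{H}. The same mechanism produces Dyson's Brownian motion \cite{HIM} and is related to Menon's stochastic approach to isometric embedding \cite{Me}.

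We show that for $n\ge3$ this restriction comes only from the linearity of the noise, and we determine what nonlinear vertical noise can do.

\subsection{Vertical noise under Otto's submersion}

Otto's submersion \cite{Ot} sends a diffeomorphism $\Phi$ of $M$ to the density $\mu=\Phi_*\mu_0$. For linear maps and the standard Gaussian it is \eqref{BW}. A tangent vector $X\circ\Phi$ is vertical exactly when $\dv_\mu X=0$. (See \cite{Ma} for diffusions adapted to this submersion.) We therefore call a time-dependent vector field \emph{vertical} along a path $\mu_t$ if $\dv_{\mu_t}X_t=0$ for all $t$.

Arrange the noise coefficients of a stochastic differential equation as the columns of $\sigma=(\sigma_1,\dots,\sigma_N)$. The second order part of the generator depends only on $\sigma\sigma^*$, so $\sigma$ may be multiplied on the right by a variable rotation. Our main result is that this freedom suffices to make the noise vertical.

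\begin{theorem}\label{gauge}
Let $M$ be a manifold of dimension $n\ge3$, and let $\mu_t$, $0\le t\le T$, be a smooth path of positive densities. Let $\sigma_1,\dots,\sigma_N$, with $N\ge4$, be smooth time-dependent vector fields that span every tangent space at every time. Then there is a smooth null-homotopic map $Q:M\times[0,T]\to SO(N)$ such that all columns of $\sigma Q$ are vertical along $\mu_t$.
\end{theorem}

There are $N$ equations for $Nn-n(n+1)/2$ unknown functions. For $n\ge3$ the system is underdetermined except when $n=N=3$, which is the only case left out. For $n=2$ the problem is locally that of immersing a surface isometrically in $\R^N$, and we do not treat it.

\begin{theorem}\label{flow}
Let $M$ and $\sigma$ be as in Theorem \ref{gauge}, and let $\sigma_0$ be another smooth time-dependent vector field. Suppose that the diffusion with generator $\mathcal L=\sigma_0+\frac12\sum\sigma_k^2$ and initial law $\mu_0$ does not explode on $[0,T]$, and that its laws $\mu_t$ form a smooth path of positive densities. Then $\mathcal L$ is also the generator of an equation with noise coefficients $\sigma Q$, for a smooth $SO(N)$-valued $Q$, whose flow $\Phi_t$ almost surely satisfies
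\[
(\Phi_t)_*\mu_0=\mu_t\qquad\text{for all }t\in[0,T].
\]
\end{theorem}

If $M$ is not compact, $\Phi_t$ is a diffeomorphism between random open sets of full measure. The conclusion says that the state at each fixed time is independent of the whole driving noise.

\begin{example}
For $n\ge4$ there is a smooth $Q:\R^n\times[0,T]\to SO(n)$ such that the solution of $dx=Q(x,t)\,dB$, started from an independent standard Gaussian, is a Brownian motion with each $x_t$ independent of $B$.
\end{example}

\subsection{The control system on Wasserstein space}

Let $(M,g)$ be Riemannian and let $X=(X_1,\dots,X_N)$ be vertical. The driftless It\^o equation is
\begin{equation}\label{ito}
dx=\sum_kX_k\,dB^k:=\sum_kX_k\circ dB^k-\frac12\sum_k\nabla_{X_k}X_k\,dt .
\end{equation}
Its forward equation, for $\mu_t=\rho_t\,\mathrm{vol}$, is
\begin{equation}\label{control}
\partial_t\rho=\frac12\dv\Big(\rho\sum_k\nabla_{X_k}X_k\Big)=\frac12\dv\dv(\rho XX^*),\qquad \dv(\rho X_k)=0 .
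\end{equation}
Formally, the gradient part of $\nabla_{X_k}X_k$ is the second fundamental form of the fibre in the direction $X_k$. Thus \eqref{control} is the mean curvature drift, with $X$ as the control. The system of \cite{H} uses Gaussian densities and linear fields $X_k$.

A \emph{trajectory with $N$ noises} is a smooth path of positive probability densities on a compact time interval that solves \eqref{control} for some smooth $X$. On $\R^n$ we also require finite energy, $\iint\tr XX^*\,d\mu_t\,dt<\infty$. On closed manifolds and on $\R^n$, the flow of \eqref{ito} along a trajectory almost surely carries $\mu_0$ to $\mu_t$ (Lemma \ref{vertical}).

Let $\mathcal P_2$ be the Wasserstein space of laws on $\R^n$ with finite second moment, and put $\gamma_\varepsilon=\mathcal N(0,\varepsilon I)$. Write $\mu\preceq\nu$ if $\int f\,d\mu\le\int f\,d\nu$ for every convex $f$.

\begin{theorem}\label{reach}
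Let $n\ge3$.
\begin{enumerate}
\item Let $M$ be closed and connected, with $TM$ spanned by $N\ge4$ vector fields. Then every smooth path of positive probability densities is a trajectory with $N$ noises.
\item On $\R^n$, every smooth path $\mathcal N(0,P_t)$ with $P_t>0$ and $\dot P_t>0$ is a trajectory with $\max(n,4)$ noises.
\item Let $\mu_0\in\mathcal P_2$ have a smooth positive density. Let $\mathcal R(\mu_0)$ be the set of endpoints of trajectories from $\mu_0$ with $\max(n,4)$ noises. Then $\nu*\gamma_\varepsilon\in\mathcal R(\mu_0)$ whenever $\mu_0\preceq\nu\in\mathcal P_2$ and $\varepsilon>0$, and
\[
\overline{\mathcal R(\mu_0)}=\{\nu\in\mathcal P_2:\mu_0\preceq\nu\}.
\]
\end{enumerate}
\end{theorem}

By Whitney's immersion theorem, $N=2n-1$ is always allowed in (1). Part (2) includes $\dot P=P_\infty-P$ for every $P_\infty>P_0$.

\subsection{Brownian motion and sums of squares}

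Brownian motion on a unimodular Lie group is written down in \cite{H} from the identity $\Delta=\sum Y_i^2$ for an invariant orthonormal frame. Theorem \ref{gauge} gives such identities without any symmetry.

\begin{corollary}\label{squares}
Let $(M,g)$ have dimension $n\ge3$, and let $N\ge4$. Then $\Delta=X_1^2+\dots+X_N^2$ for some smooth divergence-free $X_k$ if and only if $TM$ is spanned by $N$ vector fields. If $n\ge4$, every orthonormal frame on $M$ is homotopic to a smooth divergence-free orthonormal frame.
\end{corollary}

Divergence-free orthonormal frames were studied by D'Atri and Nickerson \cite{DN}. Gromov \cite[p.~182]{Gr} obtained divergence-free frames without the orthonormality. Bryant \cite{Br} asked which closed Riemannian three-manifolds have orthonormal ones, and Lin \cite{L} found frames there that are orthonormal up to a positive function. That question is the case $n=N=3$, which we do not settle. Incompressible Brownian flows on a compact manifold are a hypothesis in the stochastic Lagrangian approach to the Navier--Stokes equations \cite{AC,FL}, and the corollary supplies them for $n\ge3$. (The paper \cite{FL} imposes a further condition that we do not address.)

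The proof of Theorem \ref{gauge} has three parts. Lemma \ref{approx} gives an approximate solution by convex integration in the sense of \cite{Gr}; its loops are Kuiper's corrugations in the Bessel function form of \cite{CDS}. Proposition \ref{exact} corrects an approximate solution to a smooth exact one. It uses Nash's smoothing \cite{Na} and K\"all\'en's adjustment of amplitudes \cite{Ka}. Its architecture (good phases with lacunary weights, finite parametrices, accuracy raised in blocks) is that of the correction theorem for surfaces in $\R^4$ in \cite{OA}. The third part joins these two and is where the optimal range comes from. We build one global vertical oscillation whose derivative never vanishes (Section \ref{construction}). At each of its jets, the directions accessible by small vertical waves contain the interior of Huang's cone (Lemma \ref{cone}). This makes the tolerance of the exact correction independent of the approximate solution.

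\subsection{Notations}\label{notations}

\begin{itemize}
\item Manifolds are smooth, second countable and without boundary. In the proofs $M$ is connected.
\item $W=M\times\R$. Vectors, covectors, $d$ and $\dv$ refer to the $M$ directions only.
\item A \emph{field} $X$ is an $N$-tuple of time-dependent vector fields. In a chart it is an $n\times N$ matrix with rows $X^i\in\R^N$. Repeated coordinate indices run from $1$ to $n$.
\item The transpose is $X^*$, so $X^*\xi=\xi_iX^i$ for a covector $\xi$. Transposes and inner products are extended complex bilinearly, and $\ii=\sqrt{-1}$.
\item $A=\sigma\sigma^*$, and $L_Yb=Yb^*+bY^*$ is the differential of $Y\mapsto YY^*$.
\item $\alpha_*$ is the first positive zero of the Bessel function $J_0(\alpha)=\frac1{2\pi}\int_0^{2\pi}e^{\ii\alpha\sin s}ds$.
\end{itemize}

\section{Preliminaries}

\subsection{Flows driven by vertical noise}

An equation $dx=X_0\,dt+\sum X_k\circ dB^k$ with smooth coefficients has a local flow $\Phi_t$. It maps the open set $\Omega_t$ of starting points with lifetime greater than $t$ diffeomorphically onto an open set (cf.\ \cite[Chapter 4]{Ku}). The following is the analogue of the vertical It\^o lemma in \cite[\S3.1]{H}.

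\begin{lemma}\label{vertical}
Let $\mu_t$ be a smooth path of positive probability densities solving the forward equation of $X_0+\frac12\sum X_k^2$, with $X_1,\dots,X_N$ vertical. If the solution started from $\mu_0$ does not explode, then almost surely $(\Phi_t)_*\mu_0=\mu_t$ for all $t$. For \eqref{ito} on $\R^n$ with finite energy there is no explosion, and $x_t-x_0$ is a square integrable martingale.
\end{lemma}

\begin{proof}
Since $\Lie_{X_k}\mu_t=0$ for $k\ge1$, the forward equation reads $\partial_t\mu+\Lie_{X_0}\mu=0$. It\^o's formula for tensor fields \cite[\S4.9]{Ku} gives
\[
d(\Phi_t^*\mu_t)=\Phi_t^*(\partial_t\mu+\Lie_{X_0}\mu)\,dt+\sum_k\Phi_t^*(\Lie_{X_k}\mu)\circ dB^k=0
\]
on $\Omega_t$. Hence $(\Phi_t)_*(\mu_0|_{\Omega_t})\le\mu_t$. Without explosion, $\mu_0(\Omega_T)=1$ almost surely, and both sides have mass one.

In the last case, the same inequality bounds the expected quadratic variation of $x$, up to its lifetime or $T$, by the energy. Doob's inequality then excludes explosion and gives the martingale property.
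\end{proof}

\subsection{Uniform charts, cells and norms}\label{charts}

We first extend $\sigma$ and $\mu_t$ to $W$, keeping rank and positivity. To do so, extend them to a neighbourhood of $M\times[0,T]$ and compose with a smooth map $(x,t)\mapsto(x,\tilde t(x,t))$ into that neighbourhood that fixes $M\times[0,T]$.

The equation $\dv_{\mu_t}(\sigma Q)=0$ is unchanged when $(\sigma,\mu_t)$ is replaced by $(r\sigma,\mu_t/r)$ for a function $r>0$. This lets us assume bounded geometry (cf.\ \cite{MN}).

\begin{lemma}\label{atlas}
Let $f$ be a bounded smooth vector-valued function on $W$. There are a smooth $r>0$ and countably many charts $(y^0,\dots,y^n)$ onto $\{|y|<2\}$, with $y^0$ a function of $t$, such that:
\begin{enumerate}
\item the sets $\{|y|<1\}$ cover $W$, and each chart meets a bounded number of others;
\item in each chart $\mu_t/r$ is a constant multiple of $dy^1\cdots dy^n$;
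\item the transition maps, $f$, $r\sigma$ and $(r^2A)^{-1}$ are bounded in every $C^k$, uniformly over the charts.
\end{enumerate}
\end{lemma}

\begin{proof}
Give $W$ the metric $\bar g=A^{-1}+dt^2$, and fix a locally finite cover by compact pieces of product charts. Given $w\in W$ and $R>0$, take a chart whose piece contains $w$. Change it by an affine product map so that $w=0$ and $\bar g_w=R^2|dy|^2$.

Let $R\to0$. Then $f$, $R\sigma$, $R^{-2}\bar g$ and the logarithm of the density of $\mu_t$ differ from their values at the centre by errors tending to zero in every $C^k(|y|\le10)$. Likewise, the transition map between two overlapping such charts, with radii within a factor $2$, approaches a similarity. All of this is locally uniform in $w$.

Choose $R(w)$, locally bounded away from zero, so that at this and all smaller radii the errors are below $10^{-3}$ in $C^{k(w)}$. Here $k(w)\ge2$ is locally bounded and tends to infinity as $w$ leaves compact sets. Replacing $R$ by $\inf_{w'}(R(w')+10^{-3}\operatorname{dist}(\cdot,w'))$, we may assume that it is $10^{-3}$-Lipschitz.

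Take a maximal set of centres whose balls of radius $R(w)/4$ are disjoint. The corresponding sets $\{|y|<0.6\}$ cover $W$. By a volume count, each set $\{|y|<3\}$ meets a bounded number of the others. For each $k$, only finitely many centres have $k(w)<k$, so the bounds of order $k$ are uniform.

Put $r=\sum R(w)\chi_w$, where the partition of unity $\chi_w$ is built from one bump function on the unit ball. In each chart, the density of $\mu_t/r$ divided by its central value is within $5\%$ of $1$ and has uniformly bounded derivatives. Replace $y^1$ by the integral of this function from $0$ to $y^1$, and restrict to $\{|y|<2\}$.
\end{proof}

In the rest of this section and in Section \ref{waves} we fix such charts and write $\sigma$ for $r\sigma$. Thus $\dv X=\partial_iX^i$. Let $C_b^\infty$ denote the tensors that are bounded in every $C^k$, uniformly over the charts.

There is an integer $m$ with the following property. For every small $h$ there is a locally finite family of coordinate balls of radius $h$, called \emph{cells}, whose concentric halves cover $W$, and which carry $m$ colours so that cells of one colour have disjoint closures. (Colour the charts, and colour a fine lattice in each chart periodically.) Give each cell a standard cutoff equal to $1$ on its half, and let $a_c$ be the sum of the cutoffs of colour $c$. Then
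\begin{equation}\label{amp}
a_c\in C_b^\infty,\qquad 0\le a_c\le1,\qquad \max_ca_c=1 .
\end{equation}

For a parameter $\Lambda\ge1$ we use the norms
\[
\|f\|_k=\max_{j\le k}\Lambda^{-j}\sup|\partial^jf|,
\]
where the supremum is over all charts and the derivatives are in all $n+1$ variables. For each integer $p$ there are smoothing operators $S_\theta$, $\theta\ge1$, with
\begin{equation}\label{smooth}
\|S_\theta f\|_{j+k}\le C\theta^k\|f\|_j,\qquad \|f-S_\theta f\|_j\le C\theta^{j-p}\|f\|_p\quad(j\le p),
\end{equation}
where $C$ depends on $j,k,p$ but not on $\Lambda$. They are obtained from a partition of unity and convolution, at scale $1/(\Lambda\theta)$, with a compactly supported kernel whose moments of orders $1,\dots,p$ vanish.

\subsection{Approximately vertical rotations}

Let $\beta(w,s)$ be a field depending periodically on $s$, and let $b=\partial_s\beta$. Let $\varphi$ be a function and $v$ a vector field with $d\varphi(v)=1$ near the support of $\beta$. Then
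\begin{equation}\label{curl}
\frac1\tau\partial_j\big[(\beta^iv^j-v^i\beta^j)|_{s=\tau\varphi}\big]
=\Big[b^i-v^i\,b^*d\varphi+\frac1\tau\partial_j(\beta^iv^j-v^i\beta^j)\Big]_{s=\tau\varphi}.
\end{equation}
The left side is the divergence of a bivector. It is therefore independent of the chart and divergence-free.

\begin{lemma}\label{approx}
Let $n\ge3$ and $N\ge2$. For every field $Z\in C_b^\infty$ and every $\eta>0$, there are a null-homotopic $Q\in C_b^\infty(W,SO(N))$ and a divergence-free $X\in C_b^\infty$ with $\|ZQ-X\|_0<\eta$.
\end{lemma}

\begin{proof}
Let $e(Z)$ be the infimum of $\|ZQ-X\|_0$ over such pairs. Let $P$ be the projection onto a coordinate plane of $\R^N$, and let $K$ generate the rotations of that plane. It suffices to prove $e(Z)\le e(Z(1-P))$, since finitely many applications then give $e(Z)\le e(0)=0$.

Take cells of radius $h$. As $n\ge3$, each cell has a linear function $z$ of $y^1,\dots,y^n$ with $|dz|=1$ and $PZ^*dz=0$ at the centre. So $|PZ^*dz|\le Ch$ on the cell. The loop $R_c(s)=\exp(\alpha_*a_c\sin s\,K)$ has mean
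\[
\bar R_c=1-P+J_0(\alpha_*a_c)P .
\]
Put $Z_c=Z\bar R_1\cdots\bar R_c$. Then $Z_0=Z$, and $Z_m=Z(1-P)$ by \eqref{amp}.

Given $Q$, set $b=Z_{c-1}(R_c-\bar R_c)Q$, so that
\[
Z_{c-1}\,R_c(\tau z)\,Q=Z_cQ+b|_{s=\tau z}.
\]
The field $b$ has mean zero in $s$, is supported in the cells of colour $c$, and satisfies $|b^*dz|\le2|PZ^*dz|$. By \eqref{curl}, for large $\tau$ the last term is within $Ch$ of a divergence-free field, with $C$ independent of $Q$ and $h$. The map $R_c(\tau z)$ is an exponential, hence null-homotopic. So $e(Z_{c-1})\le e(Z_c)+Ch$. Sum over the $m$ colours and let $h\to0$.
\end{proof}

\section{The drift of small vertical waves}\label{waves}

We want to solve $XX^*=A$, $\dv X=0$, starting from an approximate solution. The tool is a deterministic version of the drift. If $L_Xb=0$, a small fast oscillation in the direction $b$ leaves $XX^*$ unchanged to first order, and on average adds a multiple of $bb^*$ at second order.

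\subsection{Accessible directions}

A \emph{jet} is a pair $(Y,G)$, where $Y$ is an $n\times N$ matrix of rank $n$ and $G=(G_1,\dots,G_n)$ stands for its spatial derivatives. For a covector $\xi\ne0$ put
\[
\mathcal V_\xi=\{b:L_Yb=0,\ b^*\xi=0\},\qquad \ell_\xi(b)=\langle G_j^*\xi,b^j\rangle .
\]

\begin{definition}
The covector $\xi$ is \emph{good} if $\ell_\xi$ does not vanish identically on $\mathcal V_\xi$. A \emph{wave} is a pair $(\xi,b)$ with $\xi$ good, $b\in\mathcal V_\xi$ and $\ell_\xi(b)=0$. The jet is \emph{steerable} if $YY^*$ lies in the interior of the convex cone generated by the matrices $bb^*$ of its waves.
\end{definition}

These notions are invariant under $GL(n)\times O(N)$ and under rescaling of $\xi$. Where $\xi$ is good, the spaces $\mathcal V_\xi\cap\ker\ell_\xi$ form a vector bundle. So each wave extends to a smooth family $(\xi,b(Y,G))$ of waves for nearby jets, and steerability is an open condition.

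\begin{lemma}\label{cone}
Let $n\ge3$ and $N\ge4$, and let $V$ be a subspace of covectors. Suppose that $G=\sum_\alpha\zeta_\alpha\otimes b_\alpha\neq0$, with $\zeta_\alpha\in V$, $L_Yb_\alpha=0$ and $b_\alpha^*V=0$. Then $(Y,G)$ is steerable.
\end{lemma}

\begin{proof}
We may assume that $Y^*$ is the inclusion $\R^n\subset\R^N$ and that the $\zeta_\alpha$ form a basis of $V$. Then $L_Yb=0$ says that the $\R^n$-component of $b^*$ is skew, and
\[
\ell_\xi(b)=\sum_\alpha\langle b_\alpha^*\xi,b^*\zeta_\alpha\rangle .
\]
For $u,v\in\R^N$, define $b=u\wedge v$ by $b^*\eta=\langle u,\eta\rangle v-\langle v,\eta\rangle u$. It satisfies $L_Yb=0$.

Let $Z=\bigcap\ker b_\alpha^*$, so that $V\subset Z\ne\R^n$. Every $\xi\notin Z$ is good. Indeed, choose $\alpha$ with $v=b_\alpha^*\xi\ne0$. By skewness, $v$ is orthogonal to $\xi$ and to $V$. Since $\xi\notin V$, there is $u\in\R^n$ with $\langle u,\xi\rangle=0$ and $\langle u,\zeta_\beta\rangle=\delta_{\alpha\beta}$. Then $u\wedge v\in\mathcal V_\xi$ and $\ell_\xi(u\wedge v)=|v|^2$.

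We claim that the cone contains the orthogonal projection $P_\Pi$ for a dense set of planes $\Pi\subset\R^n$. Let $b_\Pi$ be the wedge of an orthonormal basis of $\Pi$. Then $b_\Pi b_\Pi^*=P_\Pi$, and $b_\Pi\in\mathcal V_\xi$ for $\xi\in\Pi^\perp$.

\emph{Case 1: $Z$ has codimension one.} Each $b_\alpha^*$ has rank at most one, so its skew $\R^n$-component vanishes. Hence $\ell_\xi(b_\Pi)=0$ for all $\xi$. For generic $\Pi$ there is $\xi\in\Pi^\perp\setminus Z$, and $(\xi,b_\Pi)$ is a wave.

\emph{Case 2: $Z$ has larger codimension and $n\ge4$.} For generic $\Pi$, the space $Z\cap\Pi^\perp$ has codimension at least two in $\Pi^\perp$. The linear form $\xi\mapsto\ell_\xi(b_\Pi)$ therefore vanishes at some $\xi\in\Pi^\perp\setminus Z$.

\emph{Case 3: $Z$ has larger codimension and $n=3$.} Now $Z=V=\R\zeta_1$. Let $\Pi=\xi^\perp$ with $\xi\notin Z$, and take an orthonormal basis $u,u'$ of $\Pi$ with $u'\perp\zeta_1$. Since $N\ge4$, there is a unit vector $e\perp\R^3$. Choose a unit vector $v=cu'+c'e$ orthogonal to $b_1^*\xi$. Then $(\xi,u\wedge v)$ and $(\xi,u'\wedge e)$ are waves. Their matrices $bb^*$ are $uu^*+c^2u'u'^*$ and $u'u'^*$. As $c^2\le1$, the cone contains $P_\Pi$. This proves the claim.

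If $YY^*=I$ were not interior, some symmetric $S\ne0$ would satisfy $\tr S\le0$ and $\tr SP_\Pi\ge0$ for all $\Pi$. Its eigenvalues would obey $s_i+s_j\ge0$ for $i\ne j$. These sums add up to a positive multiple of $\tr S$, so all of them vanish. For $n\ge3$ this forces $S=0$, a contradiction.
\end{proof}

\begin{remark}
The projections $P_\Pi$ generate exactly the symmetric matrices with spectrum in the cone spanned by the $e_i+e_j$. The cone that limits the linear system of \cite{H} is enough here because it has the identity in its interior.
\end{remark}

\subsection{Exact correction}

\begin{proposition}\label{exact}
Let $\mathcal K$ be a compact set of steerable jets, and let $C_0\ge1$ and $\eta_0>0$. There is $\delta>0$, independent of $\Lambda\ge1$, with the following property. Suppose that $\Xo\in C_b^\infty$ is divergence-free, that its jets $(\Xo,\Lambda^{-1}\partial\Xo)$ lie in $\mathcal K$ in every chart, and that
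\[
\|\Xo\|_{300}\le C_0,\qquad\|A-\Xo\Xo^*\|_0\le\delta .
\]
Then there is a smooth divergence-free $X$ with $XX^*=A$ and $\|X-\Xo\|_0\le\eta_0$.
\end{proposition}

\begin{proof}
In this proof $\partial$ and $d$ denote $\Lambda^{-1}$ times the coordinate derivatives. Constants may depend on $\mathcal K$, $C_0$, $A$ and the charts, but not on $\Lambda$ or $\Xo$.

\medskip\noindent\textbf{Step 1: a system of waves.}
An interior point of a convex cone is a strictly positive combination of finitely many generators that span the ambient space. So each jet in $\mathcal K$ has a compact neighbourhood with finitely many smooth families of waves $(\xi_i,b_i(Y,G))$, the $\xi_i$ constant, such that
\[
H=\sum_i\gamma_i(Y,G,H)^2\,b_ib_i^*\qquad\text{for symmetric $H$ near }YY^* .
\]
Here the $\gamma_i$ are smooth and positive; one can take $\gamma_i^2$ affine in $H$. The interiors of finitely many such neighbourhoods cover $\mathcal K$.

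Since $\|\Xo\|_2\le C_0$, there is a constant $h_0$ such that, on each cell of radius $h_0/\Lambda$, the jet of $\Xo$ stays in one of these neighbourhoods with a uniform margin. Choose cutoffs $\chi$ on these cells with $\sum\chi^2=1$ and $\|\chi\|_k\le C_k$. Let $\alpha$ run over the pairs (cell, $i$). Number the finitely many pairs (colour, $i$), and let $c(\alpha)$ be the number belonging to $\alpha$. In the chart of the cell put
\[
\varphi_\alpha=\Lambda\,\Gamma^{c(\alpha)}\langle\xi_i,y\rangle,\qquad
b_\alpha(H)=\chi\,\gamma_i(Y,\partial Y,H)\,b_i(Y,\partial Y).
\]
Distinct indices with overlapping cells have different numbers. So for a fixed large $\Gamma$, the covector $d(\varphi_\alpha\pm\varphi_\beta)$ is a small relative perturbation of its dominant term. We always handle this phase in the chart of the dominant index.

We obtain a constant $\eta_1\in(0,1)$ such that, whenever
\[
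\delta\le\eta_1,\qquad\|Y-\Xo\|_1\le2\eta_1,\qquad\|H-A\|_0\le\eta_1,
\]
the following hold. Each $(d\varphi_\alpha,b_\alpha(H))$ is a wave for the jet of $Y$, and
\begin{equation}\label{decomp}
\sum_\alpha b_\alpha(H)\,b_\alpha(H)^*=H .
\end{equation}
The phases $\varphi_\alpha$, $2\varphi_\alpha$ and $\varphi_\alpha\pm\varphi_\beta$ ($\alpha\neq\beta$) have good differentials on their cells or overlaps, and the pairs (jet, differential) stay in a fixed compact set of good pairs. All sums over these phases have a bounded number of nonzero terms at each point.

\medskip\noindent\textbf{Step 2: one phase.}
Let $1\le\theta\le\tau$ and $\kappa=\theta/\tau$. Write $f=O_\theta(r)$ if $\|f\|_k\le C_kr\theta^k$ for all $k$. Assume that $Y$ is as in Step 1 and that $Y,\partial Y=O_\theta(1)$. We do not assume $\dv Y=0$.

Let $\varphi$ be one of the phases, $\xi=d\varphi$ and $v=\xi/|\xi|^2$. Amplitudes are complex and supported in the corresponding cell or overlap. For $b$ with $b^*\xi=0$ put
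\[
(\mathcal Db)^i=b^i+\frac1{\ii\tau}\partial_j(b^iv^j-v^ib^j).
\]
By \eqref{curl}, $e^{\ii\tau\varphi}\mathcal Db$ is divergence-free. If $b=O_\theta(r)$, then $\mathcal Db-b=O_\theta(r\kappa)$. For symmetric $f=O_\theta(r)$ put
\begin{equation}\label{Nf}
\mathcal Tf=\tau^{-1}e^{-\ii\tau\varphi}\partial_i\partial_j(e^{\ii\tau\varphi}f^{ij})=-\tau f(\xi,\xi)+O_\theta(r\theta).
\end{equation}
Every divergence-free field $u$ satisfies $\partial_i\partial_j(L_Yu)^{ij}=2\partial_i\langle\partial_jY^i,u^j\rangle$, which is only of first order in $u$. Hence, for $b=O_\theta(r)$,
\begin{equation}\label{hidden}
\mathcal TL_Y\mathcal Db=2\ii\,\ell_\xi(b)+O_\theta(r\kappa).
\end{equation}

Say that $f$ has \emph{size} $r$ if both $f$ and $\mathcal Tf$ are $O_\theta(r)$. In that case $f(\xi,\xi)=O_\theta(r\kappa)$ by \eqref{Nf}. Every $f=O_\theta(1)$ has size $\tau$.

The map $L_Y$ sends $\{b:b^*\xi=0\}$ onto $\{f:f(\xi,\xi)=0\}$. To see this, normalise $Y^*$ to be the inclusion and $\xi=e_1$, and let $b^*$ be the upper triangular part of $f$ with the diagonal halved. Because $\xi$ is good, $\ell_\xi(b)$ can be prescribed as well. Define $\mathcal Sf=\mathcal Db$, where $b$ is the pointwise least-norm solution of
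\[
b^*\xi=0,\qquad L_Yb=f-f(\xi,\xi)vv^*,\qquad 2\ii\,\ell_\xi(b)=\mathcal Tf .
\]
If $f$ has size $r$, then $\mathcal Sf=O_\theta(r)$, and $f-L_Y\mathcal Sf$ has size $r\kappa$ by \eqref{hidden}. So for each integer $p$, the linear differential operator $\mathcal S_p=\mathcal S\sum_{j<p}(1-L_Y\mathcal S)^j$ satisfies
\begin{equation}\label{param}
\mathcal S_pf=O_\theta(r),\qquad L_Y\mathcal S_pf=f+O_\theta(r\kappa^p),\qquad\dv(e^{\ii\tau\varphi}\mathcal S_pf)=0 .
\end{equation}

If $b=O_\theta(r)$ and $(\xi,b)$ is a wave at each point, then $L_Y\mathcal Db$ has size $r\kappa$, again by \eqref{hidden}. So the linear operator $\mathcal E=\mathcal D-\mathcal S_pL_Y\mathcal D$ satisfies
\begin{equation}\label{free}
\mathcal Eb=b+O_\theta(r\kappa),\qquad L_Y\mathcal Eb=O_\theta(r\kappa^p),\qquad\dv(e^{\ii\tau\varphi}\mathcal Eb)=0 .
\end{equation}

\medskip\noindent\textbf{Step 3: one stage.}
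Fix an integer $q\ge10$, on which constants may now depend. For large $\lambda$ set
\[
p=30q,\qquad\theta=\lambda^{1.1},\qquad\tau=\lambda^{1.2},\qquad\varepsilon=\lambda^{-q}.
\]
Then $\kappa=\lambda/\theta$ and $\kappa^p=\varepsilon^3$. Suppose that $X\in C_b^\infty$ is divergence-free and that, with $E=A-XX^*$,
\begin{equation}\label{hyp}
\|X-\Xo\|_1\le\eta_1,\qquad\|X\|_k\le\lambda^k\ \ (1\le k\le30q),\qquad\|E\|_0\le\lambda^{-2q-1}.
\end{equation}
Put $Y=S_\theta X$ and $H=A+\varepsilon^{-2}S_\theta E$. Since $\|E\|_p\le C\lambda^p$, \eqref{smooth} gives
\begin{gather*}
Y,\partial Y=O_\theta(1),\qquad H-A=O_\theta(\lambda^{-1}),\\
\|X-Y\|_0+\theta^{-1}\|X-Y\|_1+\|E-S_\theta E\|_0\le C\kappa^p .
\end{gather*}
So Steps 1 and 2 apply when $\lambda$ is large.

For $H'=O_\theta(1)$ with $\|H'-A\|_0\le\eta_1$, let $\tilde b_\alpha=\mathcal E b_\alpha(H')$, formed with the phase $\varphi_\alpha$. Define $\mathcal M$ by
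\[
\sum_\alpha\re\big(\tilde b_\alpha\,\overline{\tilde b_\alpha}^{\,*}\big)=H'+\mathcal M(H').
\]
By \eqref{decomp}, \eqref{free} and the linearity of $\mathcal E$, we have $\mathcal M(H')=O_\theta(\kappa)$. Also $\mathcal M(H')-\mathcal M(H'')=O_\theta(r\kappa)$ whenever $H'-H''=O_\theta(r)$. Put $H_0=H$ and $H_{j+1}=H-\mathcal M(H_j)$ for $j\le p$. Then $H_{j+1}-H_j=O_\theta(\kappa^{j+1})$, so these tensors stay in the domain of $\mathcal M$ for large $\lambda$, and
\[
H_p+\mathcal M(H_p)=H+O_\theta(\kappa^p).
\]

Use $H'=H_p$ and put $u_1=\sqrt2\sum_\alpha\re(e^{\ii\tau\varphi_\alpha}\tilde b_\alpha)$. Then
\[
u_1u_1^*=H+O_\theta(\kappa^p)+\re\sum_\varphi e^{\ii\tau\varphi}f_\varphi .
\]
Here $\varphi$ runs over $2\varphi_\alpha$ and $\varphi_\alpha\pm\varphi_\beta$, and each $f_\varphi=O_\theta(1)$ is symmetric and supported in the corresponding overlap. Put
\[
u_2=-\re\sum_\varphi e^{\ii\tau\varphi}\mathcal S_pf_\varphi,\qquad
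u=\varepsilon u_1+\varepsilon^2u_2,\qquad X_+=\frac{X+u}{\sqrt{1+\varepsilon^2}} .
\]
The field $X_+$ is divergence-free. We have $\|u_1\|_k\le C_k\tau^k$ and $\|u_2\|_k\le C_k\tau^{k+1}$, so
\begin{equation}\label{size}
\|u\|_k\le C_{k,q}\,\varepsilon\tau^k\qquad\text{for all }k.
\end{equation}
Expand $(X+u)(X+u)^*=A-E+L_Yu+L_{X-Y}u+uu^*$. By \eqref{param} and \eqref{free}, this equals $A-E+\varepsilon^2H$ up to a uniform error $C(\kappa^p+\varepsilon^3\tau)$. Since $\varepsilon^2H=\varepsilon^2A+S_\theta E$, we get
\begin{equation}\label{error}
\|A-X_+X_+^*\|_0\le C_q\lambda^{-3q+1.2}\le\tau^{-2q-3}
\end{equation}
for large $\lambda$. The last inequality uses $3q-1.2>2.4q+3.6$.

\medskip\noindent\textbf{Step 4: iteration.}
By \eqref{size} there is $\lambda(q)$ such that, for $\lambda\ge\lambda(q)$, Step 3 applies and
\[
\tau\ge4\lambda,\qquad\|u\|_{\lfloor q/2\rfloor}\le\lambda^{-1},\qquad\|u\|_k\le\tfrac12\tau^k\quad(k\le30(q+1)).
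\]
We also have $\|X_+\|_k\le\|X\|_k+\|u\|_k$ and $\|X_+-X\|_k\le\|u\|_k+\varepsilon^2\|X\|_k$. Hence $\|X_+-X\|_1\le2/\lambda$ and
\begin{equation}\label{ratio}
\frac{\|X_+\|_k}{\tau^k}\le\frac14\,\frac{\|X\|_k}{\lambda^k}+\frac12\qquad(1\le k\le30(q+1)).
\end{equation}

Choose $\lambda_0\ge\max\{C_0,\lambda(10),3/\eta_0,3/\eta_1\}$, and put $\delta=\lambda_0^{-21}$ and $\lambda_{j+1}=\lambda_j^{1.2}$. Start from $\Xo$ with $q=10$, and repeat Step 3 with $\lambda=\lambda_j$. The total displacement in $\|\cdot\|_1$ is less than $3/\lambda_0$. Together with \eqref{error} and \eqref{ratio}, this shows that \eqref{hyp} persists.

After finitely many stages at a given $q$, the same two estimates give \eqref{hyp} for $q+1$, and $\lambda_j\ge\lambda(q+1)$. At that moment increase $q$ by one. Then $q\to\infty$, so the corrections $u$ are summable in every norm $\|\cdot\|_k$. The numbers $\varepsilon^2$ are summable too. The iterates therefore converge in every $C^k$, and the limit is the required $X$.
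\end{proof}

\section{The vertical rotation and the control system}

We now build an oscillating rotation whose jets satisfy Lemma \ref{cone} at every point. It is fixed before any approximation is made. Throughout, $n\ge3$ and $N\ge4$.

\subsection{Construction}\label{construction}

We return for the moment to the original $\sigma$ on $W$. Put
\[
\g=\{K\in\so(N):K(\ker\sigma)\perp\ker\sigma\},\qquad\g(\xi)=\{K\in\g:K\sigma^*\xi=0\}.
\]
On $\g$ we have $|\sigma K|\ge|K|/\sqrt2$, in Hilbert--Schmidt norms for the metric $A^{-1}$. For $\xi\ne0$, the space $\g(\xi)$ has dimension $\binom{n-1}2+(n-1)(N-n)\ge3$.

We would like to oscillate in a nowhere zero direction $\xi$. The Euler characteristic may prevent this, so near the zeros of $\xi$ we use a second direction $\zeta$. Given a locally finite family of disjoint coordinate balls $\{|x|<4\}$ in $M$, write $D_R$ for the union of the sets $\{|x|<R\}\times\R$, and put $\zeta=dx^1$ there.

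\begin{lemma}\label{topology}
There are such a family of balls, possibly empty, a covector field $\xi$ on $W$, and smooth maps $K_1:W\to\so(N)$ and $K_2,K_3:D_2\to\so(N)$, with these properties. The field $\xi$ has no zeros outside $D_{1/2}$. Everywhere, $K_1$ is a unit vector in $\g(\xi)$. On $D_2$, the $K_1,K_2,K_3$ are orthonormal in $\g(\xi)\cap\g(\zeta)$.
\end{lemma}

\begin{proof}
If $N=n$, define $\xi$ by $\sigma^*\xi=e_N$ and take $K_1$ constant.

If $n=3$, take a nowhere zero $\xi$. For $N=4$, regard $u=\sigma^*\xi$ as a quaternion and let $K_1$ rotate the plane of $\mathbf iu$ and $\mathbf ju$. For $N\ge5$, the bundle $\g(\xi)$ has rank greater than $n$. It has a unit section, because $W$ has the homotopy type of a complex of dimension at most $n$. No balls are needed in these cases.

Let $N>n\ge4$. Start from the differential of a Morse function on $M$. On a ball around each critical point it is a constant multiple of $\pm x^1dx^1+\xi'$, where $\xi'=\sum_{i\ge2}\pm x^idx^i$. Write $x=(x^1,x')$. Let $\psi$ be a cutoff supported in $\{|x^1|<7/2,\ |x'|<1/2\}$ and equal to $1$ on $\{|x^1|\le3,\ |x'|\le1/4\}$. Define $\xi$ by replacing $\xi'$ with $(1-\psi)\xi'$. Its zeros lie in $D_{1/2}$.

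On $D_3$ choose a unit section $\nu$ of $\ker\sigma$ and put $u=\sigma^*\xi'+\gamma(x')\nu$, where $\gamma(0)=1$ and $\gamma$ is supported in $\{|x'|<1/4\}$. The vectors $u$ and $\sigma^*\zeta$ are everywhere independent. Their span contains $\sigma^*\xi$, because $(1-\psi)\gamma=0$ on $D_3$. Their orthogonal complement in $\operatorname{im}\sigma^*\oplus\R\nu$ is a trivial bundle of rank $n-1\ge3$. Take three orthonormal sections of it, and let $K_1,K_2,K_3$ be the normalised rotation generators of the three planes they span. These lie in $\g(\xi)\cap\g(\zeta)$.

Outside $D_1$ the bundle $\g(\xi)$ has rank at least $\binom n2>n$. So there is no obstruction to extending $K_1$ from $\overline{D_2}$ as a unit section.
\end{proof}

We make three further choices.
\begin{itemize}
\item Nonnegative functions with $\chi+\chi'=1$, where $\chi=0$ on $D_{3/4}$ and $\chi'=0$ outside $D_1$.
\item Smooth multiples $\hat\xi,\hat\zeta$ of $\xi,\zeta$, of $A$-length at most one. The first has length one outside $D_{1/2}$. The second has length one on $D_1$ and is supported in $D_{5/4}$.
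\item Fields $I_0,\dots,I_{l_*}$ of skew endomorphisms of the Euclidean space $\so(N)$. Each is a cutoff times the generator of the rotations of a plane in $\g(\xi)$.
\end{itemize}
For $I_0$ the plane is that of $K_1,K_2$, and the cutoff is supported in $D_2\setminus\overline{D_{1/2}}$ and equals $1$ on $D_{3/2}\setminus D_{3/4}$. For the others, cover $W\setminus\overline{D_{5/4}}$ by finitely many open sets, not necessarily connected, on which $\g(\xi)$ has an orthonormal frame. Take cutoffs supported in these sets, at least one of which equals $1$ at each point outside $D_{3/2}$. For each set, list consecutively all coordinate planes of its frame.

Now apply Lemma \ref{atlas} to the bounded functions
\[
\chi,\quad K_1,\quad\chi'K_2,\quad\chi'K_3,\quad I_l,\quad\sigma^*\hat\xi,\quad\sigma^*\hat\zeta .
\]
Replace $\sigma,\mu_t,\hat\xi,\hat\zeta$ by $r\sigma,\mu_t/r,\hat\xi/r,\hat\zeta/r$. The properties above are preserved, and the listed functions, $\sigma$, $\hat\xi$ and $\hat\zeta$ are in $C_b^\infty$. Let $m$ be the number of colours for these charts.

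Introduce amplitudes $a\in[0,1]^m$ and angles $s=(s_{lc})$ and $s'=(s'_c)$. Put
\begin{gather*}
\vartheta_l=\alpha_*\sum_ca_c\sin s_{lc},\qquad\vartheta'=\alpha_*\sum_ca_c\sin s'_c,\\
K=e^{\vartheta_{l_*}I_{l_*}}\cdots e^{\vartheta_0I_0}K_1,\qquad
K'=e^{\vartheta_0I_0}(\cos\vartheta'\,K_2+\sin\vartheta'\,K_3).
\end{gather*}
Then $K$ is a unit vector in $\g(\xi)$. On $D_{5/4}$, the vectors $K$ and $K'$ are orthonormal in $\g(\xi)\cap\g(\zeta)$.

Suppose $\max a_c=1$. The mean of $e^{\ii\vartheta_l}$, and of $e^{\ii\vartheta'}$, is $\prod_cJ_0(\alpha_*a_c)=0$. So $K'$ has mean zero in $s'$. Also, where the cutoff of $I_l$ equals $1$, the mean of $e^{\vartheta_lI_l}$ is the orthogonal projection that kills its plane. The factors of $K$ depend on separate angles and preserve $\g(\xi)$. Hence $K$ has mean zero in $s$ outside $D_{3/4}$.

Choose a Diophantine frequency vector $(\omega,\omega')$, and put $\partial_\omega=\omega\cdot\partial_s$ and $\partial_{\omega'}=\omega'\cdot\partial_{s'}$. Their inverses, which delete the mean and divide the other Fourier modes, preserve smoothness. For a large integer $\Gamma$ and then a small $\varepsilon_0>0$, define
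\[
F=\partial_\omega^{-1}(\chi K)+\Gamma^{-1}\partial_{\omega'}^{-1}(\chi'K'),\qquad U=\exp(\varepsilon_0F)\in SO(N).
\]

\begin{lemma}\label{profile}
The map $U(w,a,s,s')$ is bounded with all its derivatives, and has the following properties.
\begin{enumerate}
\item It is independent of the angles of colour $c$ when $a_c=0$. It is independent of $s$ on $D_{1/2}$, and of $s'$ outside $D_1$.
\item It fixes the vectors $\sigma^*\hat\xi$ and $\sigma^*\hat\zeta$.
\item For $\max a_c=1$ and $Q\in SO(N)$, the jets
\[
\big(\sigma UQ,\ \hat\xi\otimes\sigma(\partial_\omega U)Q+\hat\zeta\otimes\sigma(\Gamma\partial_{\omega'}U)Q\big)
\]
lie, in all charts, in one compact set $\mathcal K_0$ of steerable jets.
\end{enumerate}
\end{lemma}

\begin{proof}
The bounds, (1) and (2) follow from the construction. For (3), we have $\partial_\omega F=\chi K+O(1/\Gamma)$ and $\Gamma\partial_{\omega'}F=\chi'K'$. Since $K\perp K'$ and $\chi^2+\chi'^2\ge1/2$, for large $\Gamma$
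\[
|\hat\xi\otimes\partial_\omega F+\hat\zeta\otimes\Gamma\partial_{\omega'}F|\ge\tfrac12 .
\]
As $F$ takes values in $\g$, for small $\varepsilon_0$ the second entry of the jet is bounded away from zero.

So the jet has the form $(Y,G)$ with $G=\hat\xi\otimes b+\hat\zeta\otimes b'$. All these quantities are bounded, and $YY^*$ and $|G|$ are bounded below. Differentiating $UU^*=1$ and (2) in the angles shows that $L_Yb=L_Yb'=0$, and that $b^*$ and $b'^*$ kill $\hat\xi$ and $\hat\zeta$. With the bounds fixed, these conditions define a compact set of jets. Lemma \ref{cone} applies to each of them.
\end{proof}

\subsection{Existence}

\begin{proof}[Proof of Theorem \ref{gauge}]
Take cells of radius $h$, with amplitudes $a_c(w)$ as in \eqref{amp}. On each cell of colour $c$, let $z_c$ and $z'_c$ be the linear functions of $y^1,\dots,y^n$ whose differentials equal $\hat\xi$ and $\hat\zeta$ at the centre. Define $U_\Lambda(w)$ by substituting
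\[
a=a(w),\qquad s_{lc}=\Lambda\omega_{lc}z_c,\qquad s'_c=\Lambda\Gamma\omega'_cz'_c
\]
in $U$. By Lemma \ref{profile}(1), this is a well-defined smooth map on $W$. It is an exponential, hence null-homotopic.

For $Q_0\in C_b^\infty(W,SO(N))$ put $Z=\sigma U_\Lambda Q_0$, so that $ZZ^*=A$. Let $\Lambda\to\infty$ with everything else fixed. In the norms $\|\cdot\|_k$, only the terms in which every derivative falls on the angles survive. Hence for large $\Lambda$:
\begin{equation}\label{frozen}
\|Z\|_{300}\le C_0-1,\qquad (Z,\Lambda^{-1}\partial Z)\text{ is within $C_0h$ of }\mathcal K_0,
\end{equation}
where \emph{$C_0$ does not depend on $h$ or $Q_0$}. Fix a compact neighbourhood $\mathcal K$ of $\mathcal K_0$ consisting of steerable jets, and a small $\eta_0$ depending only on the bounds for $A$ and $A^{-1}$. Let $\delta$ be given by Proposition \ref{exact}.

Given $\eta>0$, we now choose $k_0$, $h$, $Q_0$ and $\Lambda$, in this order, so that $Z$ is within $3\eta$ of a divergence-free field in $\|\cdot\|_{300}$. Expand
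\[
U=\sum_{k,k'}U_{kk'}(w,a)\,e^{\ii(k\cdot s+k'\cdot s')}.
\]

\emph{High modes.} The coefficients decay rapidly, uniformly in $w$ and $a$. So there is $k_0$, independent of $h$ and $Q_0$, such that the modes with $|(k,k')|>k_0$ contribute less than $\eta$ to $Z$ in $\|\cdot\|_{300}$, once $\Lambda$ is large.

\emph{The other nonzero modes.} Each contributes a term $e^{\ii\Lambda\varphi}b$, with $b=\sigma U_{kk'}(w,a(w))Q_0$. By Lemma \ref{profile}(1), the phase $\varphi$ is defined near the support of $b$, and there
\[
|d\varphi-\Xi|\le C(k_0)h,\qquad\Xi=(k\cdot\omega)\hat\xi+\Gamma(k'\cdot\omega')\hat\zeta .
\]
On that support $\hat\xi$ has length one if $k\ne0$, and $\hat\zeta$ has length one if $k'\ne0$. By rational independence,
\[
|\Xi|_A\ge\big||k\cdot\omega|-\Gamma|k'\cdot\omega'|\big|>0 .
\]
By Lemma \ref{profile}(2), the vector $U^*\sigma^*\Xi$ does not depend on the angles, so $b^*\Xi=0$. For small $h$, apply \eqref{curl} with $v=A\,d\varphi/|d\varphi|_A^2$. It shows that, for large $\Lambda$, the term is within $C(k_0)h$ of a divergence-free field in $\|\cdot\|_{300}$. Choose $h<\eta$ so that these finitely many errors add up to less than $\eta$.

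\emph{The zero mode.} Apply Lemma \ref{approx} to $\sigma U_{00}(w,a(w))$. It gives a null-homotopic $Q_0$ such that $\sigma U_{00}Q_0$ is at uniform distance less than $\eta$ from a divergence-free field. Neither field depends on $\Lambda$, so for large $\Lambda$ the same holds in $\|\cdot\|_{300}$.

Summing and taking real parts, we get a divergence-free $\Xo\in C_b^\infty$ with $\|\Xo-Z\|_{300}<3\eta$. For small $\eta$, \eqref{frozen} and $ZZ^*=A$ give all the hypotheses of Proposition \ref{exact}. We obtain a smooth divergence-free $X$ with $XX^*=A$ and $\|X-Z\|_0\le\eta_0+3\eta$.

It remains to write $X$ as a rotation of $\sigma$. Let $P=Z^*A^{-1}Z$ and $P'=X^*A^{-1}X$, which are orthogonal projections. The matrix
\[
R=Z^*A^{-1}X+(1-P)(1-P')
\]
is uniformly close to the identity. It satisfies $ZR=X$, and $R^*R$ is the identity on the range of $P'$. So $Q_1=R(R^*R)^{-1/2}$ is a smooth rotation close to the identity, with $ZQ_1=X$. Take $Q=U_\Lambda Q_0Q_1$.
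\end{proof}

\begin{proof}[Proof of Theorem \ref{flow}]
Let $X=\sigma Q$ be vertical along $\mu_t$. Since $XX^*=\sigma\sigma^*$, the operator $X_0=\mathcal L-\frac12\sum X_k^2$ is a vector field. The equation with coefficients $X_0,\dots,X_N$ has generator $\mathcal L$, so its solution from $\mu_0$ has the same law as the given diffusion and does not explode. Apply Lemma \ref{vertical}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{squares}]
If $\Delta=\sum X_k^2$, comparing symbols shows that the $X_k$ span $TM$. Conversely, the polar factor $\sigma$ of $N$ spanning fields satisfies $\sigma\sigma^*=g^{-1}$. Apply Theorem \ref{gauge} with $\mu_t=\mathrm{vol}$, and let $X=\sigma Q(\cdot,0)$. Then
\[
\Delta f=\dv\sum_k(X_kf)X_k=\sum_kX_k^2f .
\]
The last statement is the case $N=n$.
\end{proof}

\subsection{Controllability}

Theorem \ref{gauge} removes the vertical constraint from \eqref{control}. Let $TM$ be spanned by $N\ge4$ vector fields, and suppose that a smooth path of positive probability densities satisfies
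\begin{equation}\label{FP}
\partial_t\rho=\tfrac12\dv\dv(\rho A)
\end{equation}
for some smooth positive definite $A$. Polar decomposition gives a smooth $\sigma$ with $\sigma\sigma^*=A$. Then $X=\sigma Q$ solves \eqref{control}, with energy $\iint\tr A\,d\mu_t\,dt$. So we only need to find $A$.

\begin{proof}[Proof of Theorem \ref{reach}]
(1) The function $\partial_t\rho$ has mean zero, so $\Delta f=2\partial_t\rho$ has a solution that is smooth on $M\times[0,T]$. Add a constant to make $f$ positive. Then $A=(f/\rho)g^{-1}$ satisfies \eqref{FP}.

(2) Take $A=\dot P_t$, constant in space.

(3) Along a trajectory $x_t$ is a square integrable martingale, by Lemma \ref{vertical}. So its endpoint lies in $\{\nu\in\mathcal P_2:\mu_0\preceq\nu\}$ by Jensen's inequality. This set is closed, since the order can be tested on Lipschitz convex functions.

For the converse we use Gaussian regularisation, as in \cite{PRS}. Let $\mu_0\preceq\nu\in\mathcal P_2$. By Strassen's theorem \cite{St}, there are random vectors $x,y$ with laws $\mu_0,\nu$ and $\mathbb E[y\,|\,x]=x$. The measure
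\[
S=\mathbb E\int_0^1(1-s)\,(y-x)(y-x)^*\,\delta_{x+s(y-x)}\,ds
\]
is finite and positive semidefinite. Taylor's formula gives $\dv\dv S=\nu-\mu_0$.

Let $\chi:[0,1]\to[0,1]$ be smooth and nondecreasing, with $\chi=0$ near $0$ and $\chi(1)=1$. Put
\[
\mu_t=\big((1-\chi(t))\mu_0+\chi(t)\nu\big)*\gamma_{\varepsilon t},\qquad
A=\varepsilon I+\frac{2\dot\chi(t)}{\rho_t}\,S*\gamma_{\varepsilon t}.
\]
Both are smooth and positive on $\R^n\times[0,1]$; near $t=0$ the path is the heat flow of a smooth integrable density. They satisfy \eqref{FP}, and the energy is $n\varepsilon+\mathbb E|y-x|^2$. Thus $\mu_1=\nu*\gamma_\varepsilon$ is reachable. It tends to $\nu$ in $\mathcal P_2$ as $\varepsilon\to0$.
\end{proof}

\end{document}
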